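# Sparse function approximation with noisy data: the cost of not knowing the support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse expansion in an orthonormal system of size $N$ from independent random samples. The system, the sampling density and the family of candidate supports are arbitrary. Each fixed expansion must be recovered with probability $3/4$, stably under all perturbations of the data. For a fixed stability constant, we prove that if $m$ samples suffice on each *known* union of $O(\log m)$ candidate supports, then $O(m\log^2 m\log N)$ samples suffice when the support is *unknown*. The stability constant grows by an absolute factor. Both problems are governed by the eigenvalue that controls the sequential approximation method of Shin, Wu and Xiu. It gives a necessary and a sufficient condition, which agree up to logarithms and the enlargement of the supports, and a convex program for the sampling density. The results concern the number of samples only, as the method uses exhaustive search.

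*Keywords:* Approximation theory, Sparse recovery, Optimal sampling, Noisy data

## 1. Introduction

Suppose that a function $f$ is to be approximated from noisy values at random points, using an orthonormal system $\psi_1,\dots,\psi_N$. If the set $S$ of basis functions is prescribed, the problem is well understood. Under a suitable sampling measure, weighted least squares needs $O(|S|\log|S|)$ samples [7]. The sequential approximation (SA) method of [15,16] converges geometrically, and Shin, Wu and Xiu [15] bounded its rate, for a general sampling measure, by the smallest eigenvalue of a weighted covariance matrix. In high dimensions, however, a good set $S$ is rarely known. One then wants to know how many samples are needed when $S$ must be found from the data, and from which measure to draw them.

The existing answers are mostly sufficient conditions of two kinds. The first is a pointwise bound. If $|\psi_j|\le\beta$, then $\beta^2s$ samples, up to logarithms, suffice for $s$ terms [3,4,11,14]. See [5,13] for guarantees for a fixed function and [8] for recent work. The second is a small-ball condition, which forbids sparse combinations to concentrate on small sets [12]. Neither is necessary, since heavy-tailed systems violate the first and trigonometric systems violate the second. Sampling measures have been designed by optimizing pointwise bounds [2,10] or their extensions to nonlinear classes [1,9]. Candès and Plan [5] observed that even with the support given, the pseudo-inverse of the corresponding submatrix must be bounded. To our knowledge, no general converse of this observation has been available.

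This paper makes two contributions. (1) We show that a lower bound on the SA eigenvalue, on every candidate support, is *necessary* for any method that is stable under arbitrary perturbations of the data. (2) We show that the same bound, on unions of logarithmically many candidate supports, is *sufficient*, at a polylogarithmic cost in samples. No pointwise bound, moment beyond the second or small-ball condition is assumed. The second result does not come from a restricted isometry property. In one example it gives $O(s\log^4s)$ samples, while any guarantee that holds for all $s$-term functions at once, with a bounded constant, needs at least $s^2/10$.

The method is least squares over those supports that pass a test depending only on the sample points. It is neither sequential nor computationally efficient, and it does not improve the logarithmic factors known for bounded systems. The proof uses Maurey's empirical method, as in [14], and a decomposition by magnitude, as in [3,11]. The new steps are the screening of supports and an exhaustion argument, reminiscent of the proof of Nikishin's factorization theorem, which controls the union of two supports that were tested separately. The necessity proof uses rank-one resolvent updates, cf. [17].

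Section 2 fixes the notation. Section 3 contains the method and the main results, and Section 4 gives two examples. The proofs are in the appendices.

## 2. Setup

Let $\omega$ be a probability measure on $D\subseteq\mathbb R^d$, and let $\mathbf\Psi=(\psi_1,\dots,\psi_N)^\top$ be real and orthonormal in $L^2_\omega(D)$. A subscript $S\subseteq\{1,\dots,N\}$ denotes restriction to the indices in $S$, and $\mathcal P_S$ is the orthogonal projection onto $\operatorname{span}\{\psi_j:j\in S\}$.

Let $\mathcal S$ be any nonempty family of nonempty index sets of size at most $s$. Examples are all such sets, the downward closed ones, or unions of prescribed groups. We write $\mathcal S^r$ for the family of unions of between one and $r$ members of $\mathcal S$. Logarithms are natural unless indicated, and $C$ denotes absolute constants.

The points $X=(\mathbf x_1,\dots,\mathbf x_k)$ are i.i.d. with law $d\mu=\rho\,d\omega$, and $\mu_k$ is their empirical measure. We write $\nu(U)=\int U\,d\nu$. On $\{\rho>0\}$ set

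$$\mathbf\Phi=(\phi_1,\dots,\phi_N)^\top=\mathbf\Psi/\sqrt\rho,\qquad K_S(\mathbf x)=\|\mathbf\Phi_S(\mathbf x)\|_2^2 .$$

Orthonormality gives

$$\int\langle\mathbf z,\mathbf\Phi\rangle^2d\mu\le\|\mathbf z\|_2^2,\qquad \mathbf z\in\mathbb R^N. \tag{2.1}$$

The data $f_i=f(\mathbf x_i)+\epsilon_i$ are rescaled to $y_i=f_i/\sqrt{\rho(\mathbf x_i)}$. Let $\mathbf A$ be the $k\times N$ matrix with rows $\mathbf\Phi(\mathbf x_i)^\top$, and put $\|\mathbf y\|_k^2=k^{-1}\sum_iy_i^2$.

**Definition 2.1.** Let $B\ge1$. We say that $k$ samples permit *$B$-stable recovery on $\mathcal S$* if there is a Borel map $\Delta$ with the following property. For each fixed $\mathbf c$ supported in a member of $\mathcal S$, with probability at least $3/4$,

$$\|\Delta(X,\mathbf A\mathbf c+\mathbf e)-\mathbf c\|_2\le B\|\mathbf e\|_k\quad\text{for all }\mathbf e\in\mathbb R^k. \tag{2.2}$$

This is a nonuniform guarantee in the sense of compressed sensing. The case $\mathcal S=\{S\}$ is recovery with a known support.

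On a known support $S$, the SA method with parameter $\tau>0$ reads

$$\mathbf c^{(i)}=\mathbf c^{(i-1)}+\frac{y_i-\langle\mathbf c^{(i-1)},\mathbf\Phi_S(\mathbf x_i)\rangle}{K_S(\mathbf x_i)+\tau}\,\mathbf\Phi_S(\mathbf x_i).$$

This is scheme (3.5) of [15] with $\gamma=\tau\rho$. Its covariance matrix, and the quantity that we shall use throughout, are

$$\mathbf\Sigma_S(\tau)=\int\frac{\mathbf\Phi_S\mathbf\Phi_S^\top}{K_S+\tau}\,d\mu,\qquad \Lambda(\mathcal S,\tau)=\min_{S\in\mathcal S}\ \tau\,\lambda_{\min}\big(\mathbf\Sigma_S(\tau)\big). \tag{2.3}$$

For exact data from the span, each SA step multiplies the mean square error by at most $1-\Lambda/\tau$. By (2.1) and by taking the trace, $\Lambda\le\min\{1,\tau\}$.

## 3. Sparse approximation method

We first describe the method. We then state the necessary and the sufficient condition, followed by their consequences for noisy data and for the sampling measure.

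### 3.1. Least squares with screened supports

A support chosen after the points are seen may contain functions that are huge at the few informative points. It can then fit the data and still be far from $f$. A support fixed in advance rarely behaves this way, and the method uses this difference to discard supports.

Fix $\tau>0$, $0<\lambda\le\min\{1,\tau\}$ and $0<\delta<1$, and put

$$\theta=2\tau/\lambda,\qquad \Gamma=16\tau/\lambda^2,\qquad D_S=\{\mathbf x:K_S(\mathbf x)\le\theta\}.$$

Choose an integer $1\le L\le\log_4\Gamma$ and define

$$Q=\Gamma^{1/(2L)},\qquad h_\ell=\sqrt{2\theta}\,Q^{-\ell},\qquad n_\ell=\lceil768\,Q^{2\ell}\rceil,\qquad J=\lceil16\log(384/\lambda)\rceil .$$

Then $Q\ge2$ and $h_L^2=\lambda/4$. Let $b$ be the least odd integer with $2^b\ge128\,\Gamma$. All ties below are broken in a fixed order.

- **Sketches.** An *atom* is the zero function or one of the functions $\pm3\cdot2^{-i}\sqrt N\,\phi_j$, with $0\le i<N$ and $1\le j\le N$. There are at most $(2N)^2$ atoms. For $1\le\ell\le L$, let $\mathcal V_\ell$ consist of all pointwise medians of $b$ functions, each an average of $n_\ell$ atoms.

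- **Test functions.** For $v\in\mathcal V_\ell$ set
$$W^0=\min\{v^2,h_{\ell-1}^2\}\,\mathbf 1_{\{|v|\ge3h_\ell/4\}},\qquad W^{i+1}=W^i\,\mathbf 1_{D_{S_i}\cap D_{S_i'}},\quad 0\le i\le J, \tag{3.1}$$
where $S_i,S_i'\in\mathcal S$ minimize $\mu(W^{i+1})$. Let $\mathcal W_\ell$ collect $W^1,\dots,W^J$ for all $v\in\mathcal V_\ell$. This family does not depend on the sample and has at most $N_\ell=J(2N)^{2bn_\ell}$ members.

- **Screening.** Put $t_\ell=k^{-1}h_{\ell-1}^2\log(2^{\ell+1}N_\ell/\delta)$. Call $S\in\mathcal S$ *admissible* if, for all $\ell$ and all $U\in\mathcal W_\ell$,
$$\mu_k(U)\ge\tfrac12\mu(U)-t_\ell,\qquad \mu_k(U\mathbf 1_{D_S^c})\le2\mu(U\mathbf 1_{D_S^c})+t_\ell. \tag{3.2}$$

- **Fitting.** Let $\tilde{\mathbf c}$ minimize $\|\mathbf y-\mathbf A\mathbf c\|_k$ over vectors supported in an admissible set, with $\tilde{\mathbf c}=\mathbf 0$ if there is none. Return $p=\langle\tilde{\mathbf c},\mathbf\Psi\rangle$.

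### 3.2. Error analysis

#### 3.2.1. A necessary condition

The first result applies to every method, including one that is told the support.

**Theorem 3.1.** *Suppose that $k$ samples permit $B$-stable recovery on $\{S\}$, for each $S\in\mathcal S$. Then*

$$\Lambda(\mathcal S,3k)\ge\frac1{64B^2}.$$

**Proof.** See Appendix A. □

#### 3.2.2. A sufficient condition

The main result is the following converse.

**Theorem 3.2.** *With the parameters of Section 3.1, let $r=\lceil200L\log(e/\lambda)\rceil$. Assume that $\Lambda(\mathcal S^r,\tau)\ge\lambda$ and*

$$k\ge C\,\Gamma\left(L\,\Gamma^{1/L}\log\Gamma\,\log(2N)+\log(1/\delta)\right). \tag{3.3}$$

*Then the following hold.*

*(i) Each fixed $S\in\mathcal S$ is admissible with probability at least $1-\delta$.*

*(ii) Whenever $S$ and $S'$ are admissible, $\|\mathbf A\mathbf z\|_k^2\ge\frac{\lambda}{512}\|\mathbf z\|_2^2$ for all $\mathbf z$ supported in $S\cup S'$.*

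*(iii) Whenever $S$ is admissible, $\mathbf c$ is supported in $S$ and $\mathbf y=\mathbf A\mathbf c+\mathbf e$, we have $\|\tilde{\mathbf c}-\mathbf c\|_2\le46\lambda^{-1/2}\|\mathbf e\|_k$.*

**Proof.** See Appendix B. □

In both theorems the stability constant is of order $\Lambda^{-1/2}$. Combining them eliminates the eigenvalue.

**Corollary 3.3.** *Suppose that $m$ samples permit $B$-stable recovery on $\{T\}$, for each $T\in\mathcal S^r$. Then $k$ samples from the same measure permit $368B$-stable recovery on $\mathcal S$ in either of the following cases:*

*(a) $r\ge C\log(2mB)\log(2B)$ and $k\ge CB^4m\log^2(2mB)\log(2N)$;*

*(b) $0<\varepsilon\le1$, $r\ge C\varepsilon^{-1}\log(2B)$ and $k\ge C_\varepsilon(B^4m)^{1+\varepsilon}\log(2N)$.*

**Proof.** By Theorem 3.1, we may apply Theorem 3.2 with $\tau=3m$, $\lambda=1/(64B^2)$ and $\delta=1/4$. Then $\Gamma$ is a constant multiple of $B^4m$. For (a), take $L=\lfloor\log_4\Gamma\rfloor$, so that $\Gamma^{1/L}\le8$. For (b), take the smaller of this number and $\lceil2/\varepsilon\rceil$. □

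For example, fix $B$ and suppose that, for all $t$, every known support of size $t$ needs only $O(t^a)$ samples. Then an unknown support of size $s$ needs only $O(s^a\log N)$ samples, up to powers of $\log s$.

The proofs of these three results use orthonormality only through (2.1). They therefore hold for any random matrix with i.i.d. rows satisfying (2.1).

#### 3.2.3. Errors for general functions and noisy data

As in [6], stability yields a near-best approximation of each fixed function. Let the pairs $(\mathbf x_i,\epsilon_i)$ be independent, with $\mathbb E(\epsilon_i^2\mid\mathbf x_i)=\sigma^2(\mathbf x_i)$.

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, for every $f\in L^2_\omega$ there is an event $\Omega$ of probability at least $1-\delta$ such that*

$$\mathbb E\big(\|f-p\|_{L^2_\omega}^2\mathbf 1_\Omega\big)\le\frac C\lambda\Big(\min_{S\in\mathcal S}\|f-\mathcal P_Sf\|_{L^2_\omega}^2+\|\sigma\|_{L^2_\omega}^2\Big).$$

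*If the noise is centered Gaussian given the points and $\sigma^2\le\sigma_0^2\rho$, then $\|\sigma\|_{L^2_\omega}^2$ may be replaced by $\sigma_0^2(s+\log|\mathcal S|)/k$.*

**Proof.** See Appendix C. □

#### 3.2.4. Choice of the sampling measure

In terms of $\eta=\tau\rho$, the matrix in (2.3) satisfies

$$\tau\mathbf\Sigma_S(\tau)=\mathbf M_S(\eta):=\int\frac{\eta}{\eta+\|\mathbf\Psi_S\|_2^2}\,\mathbf\Psi_S\mathbf\Psi_S^\top\,d\omega,$$

where $0/0=0$. This is concave in $\eta$. Hence, for $0<\lambda<1$,

$$\tau^*(\mathcal S,\lambda)=\inf\Big\{\int\eta\,d\omega:\ \eta\ge0,\ \ \mathbf M_S(\eta)\succeq\lambda\mathbf I\ \text{ for all }S\in\mathcal S\Big\} \tag{3.4}$$

is a convex program. Theorems 3.1 and 3.2 immediately give the following.

**Corollary 3.5.** *For every sampling density, $B$-stable recovery on $\mathcal S$ requires $k\ge\frac13\tau^*(\mathcal S,1/(64B^2))$. Conversely, let $\eta$ have integral $\tau$ and be feasible for $(\mathcal S^r,\lambda)$, with $L$ and $r$ as in Theorem 3.2. Then the density $\eta/\tau$ permits $46\lambda^{-1/2}$-stable recovery on $\mathcal S$ once (3.3) holds with $\delta=1/4$.*

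For a single support, taking the trace and applying Jensen's inequality gives $\lambda\le\tau/(\tau+|S|)$. Equality is attained by $\eta\propto\|\mathbf\Psi_S\|_2^2$, which is the measure of [7,15]. For a general family, $\eta=\max_S\|\mathbf\Psi_S\|_2^2$ is feasible with $\lambda=1/2$, but it can be far from optimal, as we see next.

## 4. Examples

In this section $\mu=\omega$, and $\mathcal S$ consists of all nonempty sets of size at most $s$.

### 4.1. Bounded times heavy-tailed systems

Expansions of random fields often combine a trigonometric basis in space with a basis in random parameters. Such a product need not be bounded, and its sparse combinations can concentrate on small sets.

**Proposition 4.1.** *Let $\omega=\omega_1\otimes\omega_2$. Let $\{\chi_a\}$ be orthonormal in $L^2_{\omega_1}$, with $|\chi_a|\le\beta$. Let $\{\xi_j\}$ be orthonormal in $L^2_{\omega_2}$, with $\|u\|_{L^q}\le M\|u\|_{L^2}$ on their span for some $q>2$. For any system of $N$ products $\chi_a\xi_j$,*

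$$k\ge C_{\beta,M,q}\ s\log^3(2s)\log(2N)$$

*samples permit $92$-stable recovery on $\mathcal S$.*

**Proof.** See Appendix D. □

### 4.2. A system for which screening is needed

Let $s\ge4$ be a power of two, and let $\chi_1,\dots,\chi_s$ be the Walsh functions on $\{\pm1\}^{\log_2s}$. Let $\xi_0=1$, and let $\xi_1,\dots,\xi_{s^{10}}$ be independent symmetric variables of unit variance. Each has modulus $s^2$ with probability $s^{-8}$, and modulus $(1+s^{-4})^{-1/2}$ otherwise.

Since $\mathbb E\xi_j^4\le2$, we have $\mathbb Eu^4\le3(\mathbb Eu^2)^2$ on their span. By Proposition 4.1, $O(s\log^4s)$ samples suffice for the full product system. In contrast, $\int\max_S\|\mathbf\Psi_S\|_2^2\,d\omega\ge s^4/2$, and uniform recovery needs quadratically many samples.

**Proposition 4.2.** *Let $u=s^{-1/2}\sum_a\chi_a$ and $k\le s^2/10$. With probability at least $4/5$, there is an $s$-term function $v$ such that $\|u-v\|_{L^2_\omega}\ge1$ and $|u(\mathbf x_i)-v(\mathbf x_i)|\le s^{-1/2}$ for all $i$.*

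**Proof.** See Appendix D. □

At such points, no method satisfies (2.2) for all $s$-term functions at once with $B<\sqrt s$. Moreover, after the data of the fixed function $u$ are perturbed by $s^{-1/2}$, the wrong function $v$ is an exact minimizer of unscreened $s$-term least squares.

## 5. Conclusion

For independent samples and stability under arbitrary perturbations, the eigenvalue behind the SA method also determines the number of samples needed for sparse approximation. For a fixed stability constant, this holds for every orthonormal system and sampling density, up to logarithmic factors and a logarithmic enlargement of the supports. We do not know whether unions of two supports suffice in Corollary 3.3, or whether a polynomial-time method can attain the same bounds. Theorem 3.1 uses perturbations that depend on the points, and we make no necessity claim when only independent noise is allowed.

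## Appendix A. Proof of Theorem 3.1

Fix $S$ and put $\alpha=B^{-2}\le1$. Extend the points to an infinite i.i.d. sequence. Write

$$\mathbf a_i=\mathbf\Phi_S(\mathbf x_i),\qquad \mathbf G_j=\sum_{i\le j}\mathbf a_i\mathbf a_i^\top,\qquad \mathbf H_j=\mathbf G_j+\alpha k\mathbf I .$$

We first show that

$$\mathbb P(\mathbf G_k\succeq\alpha k\mathbf I)\ge1/2. \tag{A.1}$$

Let $\mathbf z=\mathbf z(X)$ be a measurably chosen unit eigenvector for the smallest eigenvalue of $\mathbf G_k$. Let $\mathbf c\sim\mathcal N(0,R^2\mathbf I)$ on $\mathbb R^S$ be independent of $X$. The laws of $(X,\mathbf c)$ and $(X,\mathbf c+\mathbf z)$ differ by at most $1/R$ in total variation. Hence (2.2) holds for both $\mathbf c$ and $\mathbf c+\mathbf z$ with probability at least $1/2-1/R$.

In that case $\Delta(X,\mathbf A\mathbf c)=\mathbf c$. Since also $\mathbf A\mathbf c=\mathbf A(\mathbf c+\mathbf z)-\mathbf A\mathbf z$, we obtain $1\le B\|\mathbf A\mathbf z\|_k$. Letting $R\to\infty$ proves (A.1).

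Now fix a unit vector $\mathbf u\in\mathbb R^S$. The numbers $\mathbb E\,\mathbf u^\top\mathbf H_j^{-1}\mathbf u$ are nonincreasing in $j$ and lie in $[0,1/(\alpha k)]$. So for some $k<j\le2k$, the decrement from $j-1$ to $j$ is at most $1/(\alpha k^2)$. With $g=\mathbf a_j^\top\mathbf H_{j-1}^{-1}\mathbf a_j$, the Sherman–Morrison formula turns this into

$$\mathbb E\,\frac{(\mathbf a_j^\top\mathbf H_{j-1}^{-1}\mathbf u)^2}{1+g}\le\frac1{\alpha k^2}.$$

The matrix $\mathbf G_j\mathbf H_j^{-1}$ is positive semidefinite, and it is at least $\mathbf I/2$ on the event in (A.1). By exchangeability, Sherman–Morrison and Cauchy–Schwarz,

$$\frac14\le\mathbb E\,\mathbf u^\top\mathbf G_j\mathbf H_j^{-1}\mathbf u=j\,\mathbb E\,\frac{\langle\mathbf u,\mathbf a_j\rangle\,\mathbf a_j^\top\mathbf H_{j-1}^{-1}\mathbf u}{1+g}\le\frac2{\sqrt\alpha}\Big(\mathbb E\,\frac{\langle\mathbf u,\mathbf a_j\rangle^2}{1+g}\Big)^{1/2}. \tag{A.2}$$

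Condition on $\mathbf x_j$ and assume $K=\|\mathbf a_j\|_2^2>0$. Put $w=\mathbf a_j^\top\mathbf H_{j-1}\mathbf a_j$. Cauchy–Schwarz gives $g\ge K^2/w$, and (2.1) gives $\mathbb E(w\mid\mathbf x_j)\le3kK$. Since $w\mapsto w/(w+K^2)$ is concave and increasing,

$$\mathbb E\Big(\frac1{1+g}\,\Big|\,\mathbf x_j\Big)\le\frac{3k}{3k+K}.$$

Inserting this in (A.2) yields $3k\,\mathbf u^\top\mathbf\Sigma_S(3k)\mathbf u\ge\alpha/64$. □

## Appendix B. Proof of Theorem 3.2

### B.1. Preliminary

Let $T\in\mathcal S^r$, let $\mathbf z$ be a unit vector supported in $T$, and put $u=\langle\mathbf z,\mathbf\Phi\rangle$. The assumption on $\Lambda$ and (2.1) give

$$\lambda\le\int\frac{\tau u^2}{K_T+\tau}\,d\mu\le\mu(u^2\mathbf 1_{D_T})+\frac\tau\theta .$$

Since $\tau/\theta=\lambda/2$, it follows that

$$\mu(u^2\mathbf 1_{D_T})\ge\lambda/2. \tag{B.1}$$

The two lemmas below hold for any fixed configuration of points. In both, $S,S'\in\mathcal S$ and $G=D_S\cap D_{S'}$.

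**Lemma B.1.** *Let $\mathbf z$ be a unit vector supported in $S\cup S'$, and let $u=\langle\mathbf z,\mathbf\Phi\rangle$. There are $v_\ell\in\mathcal V_\ell$, $1\le\ell\le L$, and a function $Z\ge0$ with $\mu(Z)+\mu_k(Z)\le\lambda/192$, such that the associated functions $W_\ell^0$ of (3.1) satisfy*

$$\tfrac12\big(u^2-\lambda/4\big)-Z\ \le\ \sum_{\ell=1}^LW_\ell^0\ \le\ 8u^2+Z\qquad\text{on }G. \tag{B.2}$$

**Proof.** Let $d_j$ be the least number of the form $2^iN^{-1/2}$, with integer $i\ge0$, that is at least $|z_j|$. Then $i<N$ and $d_j\le2|z_j|+N^{-1/2}$, so $\sum_j|z_j|d_j\le3$.

Define a random atom $Y$ that equals $3\operatorname{sign}(z_j)\phi_j/d_j$ with probability $|z_j|d_j/3$, and is zero with the remaining probability. For $\mathbf x\in G$,

$$\mathbb EY(\mathbf x)=u(\mathbf x),\qquad \mathbb EY(\mathbf x)^2\le3K_{S\cup S'}(\mathbf x)\le3h_0^2 .$$

By Chebyshev's inequality, the average of $n_\ell$ independent copies differs from $u(\mathbf x)$ by more than $h_\ell/4$ with probability at most $48Q^{2\ell}/n_\ell\le1/16$. The median of $b$ independent averages does so with probability at most $2^b16^{-b/2}=2^{-b}$.

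Integrating against $\mu+\mu_k$, we find $v_\ell\in\mathcal V_\ell$ for which the set

$$E_\ell=\{\mathbf x\in G:|v_\ell(\mathbf x)-u(\mathbf x)|>h_\ell/4\}$$

has $(\mu+\mu_k)$-measure at most $2^{1-b}$. Put $Z=\sum_\ell h_{\ell-1}^2\mathbf 1_{E_\ell}$. Then

$$\mu(Z)+\mu_k(Z)\le\tfrac43h_0^2\,2^{1-b}=\tfrac23\lambda\Gamma2^{-b}\le\lambda/192 .$$

For the upper bound in (B.2), consider a point of $G\setminus E_\ell$ where $W_\ell^0\ne0$. There $|u|\ge h_\ell/2$, and so $|v_\ell|\le3|u|/2$. Thus, on $G$,

$$\sum_\ell W_\ell^0\le Z+\frac94\sum_{\ell:\,h_\ell\le2|u|}\min\{u^2,h_{\ell-1}^2\}.$$

The first two terms of the last sum are at most $u^2$ each. Since $Q\ge2$, the following ones are at most $u^2,u^2/4,u^2/16,\dots$. The sum is therefore at most $10u^2/3$, which proves the upper bound.

For the lower bound, note that $|u|\le h_0$ on $G$. If $u^2\le h_L^2=\lambda/4$, there is nothing to prove. Otherwise $h_\ell<|u|\le h_{\ell-1}$ for some $\ell$. On $E_\ell$ we have $Z\ge u^2$. Off $E_\ell$ we have $|v_\ell|\ge3|u|/4$, and hence $W_\ell^0\ge9u^2/16$. □

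Lemma B.1 says nothing outside $G$, and there are too many sets $G$ for a union bound. The next lemma overcomes this.

**Lemma B.2.** *Let $S$ and $S'$ be admissible, and put $\kappa=(15/16)^J$. For every $v\in\mathcal V_\ell$, the functions (3.1) satisfy*

$$\mu_k(W^0\mathbf 1_G)\ge\tfrac14\Big(\mu(W^{J+1})-\kappa\,\mu(W^0\mathbf 1_G)\Big)-3t_\ell .$$

**Proof.** Put $w_i=\mu(W^i)$, a nonincreasing sequence. The minimality in (3.1) gives $w_1\le\mu(W^0\mathbf 1_G)$. It also gives $w_{i+1}\le\mu(W^i\mathbf 1_{D_S})$, that is,

$$\mu(W^i\mathbf 1_{D_S^c})\le w_i-w_{i+1}.$$

The same holds for $S'$. We have $W^0\ge W^i$ and $\mathbf 1_G\ge1-\mathbf 1_{D_S^c}-\mathbf 1_{D_{S'}^c}$. For $1\le i\le J$, the tests (3.2) for $S$ and $S'$ therefore imply

$$\mu_k(W^0\mathbf 1_G)\ge\tfrac12w_i-4(w_i-w_{i+1})-3t_\ell .$$

If $w_{i+1}\ge\frac{15}{16}w_i$ for some such $i$, the right side is at least $\frac14w_{J+1}-3t_\ell$, and the claim follows. Otherwise $w_{J+1}\le\kappa w_1\le\kappa\,\mu(W^0\mathbf 1_G)$, and the claimed lower bound is nonpositive. □

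### B.2. Proof of Theorem 3.2

*Part (i).* For $0\le y\le1$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence, for a fixed function $0\le U\le H$, the exponential Markov inequality gives

$$\mathbb P\big(\mu_k(U)<\tfrac12\mu(U)-t\big)\le e^{-kt/H},\qquad \mathbb P\big(\mu_k(U)>2\mu(U)+t\big)\le e^{-kt/H}.$$

For fixed $S$, level $\ell$ has at most $2N_\ell$ tests. Taking $H=h_{\ell-1}^2$, each fails with probability at most $\delta/(2^{\ell+1}N_\ell)$. The total failure probability is at most $\delta$.

*Part (ii).* We first bound the tolerances. We have $h_{\ell-1}^2n_\ell\le C\theta Q^2$ and $h_{\ell-1}^2\le8\theta\,4^{-\ell}$. Also $b+\log J\le C\log\Gamma$, because $\Gamma\ge16/\lambda$. Therefore

$$\sum_\ell t_\ell\le\frac{C\theta}k\Big(LQ^2\log\Gamma\log(2N)+\log(1/\delta)\Big).$$

Since $\theta=\lambda\Gamma/8$ and $Q^2=\Gamma^{1/L}$, condition (3.3) with a large enough constant gives $3\sum_\ell t_\ell\le\lambda/192$. The choice of $J$ gives $2\kappa\le\lambda/192$.

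Let $S,S'$ be admissible, let $\mathbf z$ be a unit vector supported in $S\cup S'$, and take $v_1,\dots,v_L$ from Lemma B.1. Let $T$ be the union of $S$, $S'$ and all the sets selected in (3.1) for these $L$ sketches. It is a union of at most $2+2L(J+1)\le r$ members of $\mathcal S$.

Since $K_T$ dominates the corresponding function of each of these members, $D_T\subseteq G$ and $W_\ell^{J+1}\ge W_\ell^0\mathbf 1_{D_T}$. From (B.2), (B.1) and (2.1), we obtain

$$\sum_\ell\mu(W_\ell^{J+1})\ge\frac\lambda8-\mu(Z),\qquad \sum_\ell\mu(W_\ell^0\mathbf 1_G)\le8+\mu(Z).$$

Now sum Lemma B.2 over $\ell$, and apply the upper bound in (B.2) at the sample points. This gives

$$8\mu_k(u^2)+\mu_k(Z)\ \ge\ \sum_\ell\mu_k(W_\ell^0\mathbf 1_G)\ \ge\ \frac\lambda{32}-2\kappa-\frac12\mu(Z)-3\sum_\ell t_\ell .$$

Hence $8\mu_k(u^2)\ge\lambda/32-3\lambda/192=\lambda/64$. Since $\mu_k(u^2)=\|\mathbf A\mathbf z\|_k^2$, this proves (ii).

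*Part (iii).* The vector $\mathbf c$ competes in the fitting step, so $\|\mathbf A(\tilde{\mathbf c}-\mathbf c)\|_k\le2\|\mathbf e\|_k$. Apply (ii) and use $2\sqrt{512}<46$. □

## Appendix C. Proof of Theorem 3.4

Let $S$ attain the minimum, let $\mathbf c$ be the coefficient vector of $\mathcal P_Sf$, and let $\Omega$ be the event that $S$ is admissible. Write $\mathbf y=\mathbf A\mathbf c+\mathbf e+\boldsymbol\zeta$, where

$$e_i=\frac{(f-\mathcal P_Sf)(\mathbf x_i)}{\sqrt{\rho(\mathbf x_i)}},\qquad \zeta_i=\frac{\epsilon_i}{\sqrt{\rho(\mathbf x_i)}} .$$

Then $\mathbb E\|\mathbf e\|_k^2\le\|f-\mathcal P_Sf\|_{L^2_\omega}^2$ and $\mathbb E\|\boldsymbol\zeta\|_k^2\le\|\sigma\|_{L^2_\omega}^2$. The first claim follows from Theorem 3.2(i), (iii) and the triangle inequality.

For the second claim, put $\mathbf z=\tilde{\mathbf c}-\mathbf c$. On $\Omega$, minimality gives $\|\mathbf A\mathbf z\|_2^2\le2\langle\mathbf e+\boldsymbol\zeta,\mathbf A\mathbf z\rangle$. Let $\mathbf\Pi_{S'}$ be the orthogonal projection onto the span of the columns of $\mathbf A$ indexed by $S\cup S'$. Then

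$$\|\mathbf A\mathbf z\|_k\le2\|\mathbf e\|_k+2\max_{S'\in\mathcal S}\|\mathbf\Pi_{S'}\boldsymbol\zeta\|_k .$$

Given $X$, the vector $\mathbf\Pi_{S'}\boldsymbol\zeta$ is centered Gaussian, with covariance of rank at most $2s$ and norm at most $\sigma_0^2$. Hence $\mathbb E\exp\big(\|\mathbf\Pi_{S'}\boldsymbol\zeta\|_2^2/(4\sigma_0^2)\big)\le2^s$. Summing over $S'$ and applying Jensen's inequality gives

$$\mathbb E\max_{S'}\|\mathbf\Pi_{S'}\boldsymbol\zeta\|_k^2\le\frac{4\sigma_0^2}{k}\big(s\log2+\log|\mathcal S|\big).$$

Theorem 3.2(ii) completes the proof. □

## Appendix D. Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Take $\lambda=\delta=1/4$ and $L=\lceil\log_4(2s)\rceil$. With $r$ as in Theorem 3.2, put $\tau=(2M^2)^{q/(q-2)}\beta^2rs$.

For $|T|\le rs$, we have $K_T\le F:=\beta^2\sum_{(a,j)\in T}\xi_j^2$. The function $F$ depends only on the second variable and has mean at most $\beta^2rs$. Write a unit function supported in $T$ as $u=\sum_a\chi_au_a$, with $u_a$ in the span of the $\xi_j$. By the inequalities of Hölder and Markov,

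$$\int_{\{F>\tau\}}u^2d\omega=\sum_a\int_{\{F>\tau\}}u_a^2\,d\omega_2\le M^2\Big(\frac{\beta^2rs}\tau\Big)^{1-2/q}=\frac12 .$$

On $\{F\le\tau\}$ we have $\tau/(K_T+\tau)\ge1/2$. Thus $\Lambda(\mathcal S^r,\tau)\ge1/4$.

Finally, $256s\le\Gamma\le C_{\beta,M,q}\,Ls$. So $L\le\log_4\Gamma$, and $\Gamma^{1/L}$ is bounded in terms of $\beta,M,q$. Theorem 3.2 gives the claim. □

**Proof of Proposition 4.2.** The function $u$ equals $\sqrt s$ with probability $1/s$ and vanishes otherwise. Let $I=\{i:u(\mathbf x_i)\ne0\}$. By Markov's inequality, $|I|\le s$ with probability at least $9/10$.

Let $j(i)$ be the first index with $|\xi_{j(i)}(\mathbf x_i)|=s^2$. The probability that it fails to exist for some $i$ is at most $ke^{-s^2}$. By independence, the probability that $|\xi_{j(i)}(\mathbf x_{i'})|=s^2$ for some $i\ne i'$ is at most $k^2s^{-8}$. These two bounds sum to less than $1/10$.

Outside the three exceptional events, set

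$$v=\sqrt s\,\sum_{i\in I}\frac{\xi_{j(i)}}{\xi_{j(i)}(\mathbf x_i)} .$$

At a point $\mathbf x_i$ with $i\in I$, the $i$-th term equals $u(\mathbf x_i)$. Every other term, at every sample point, has modulus at most $s^{-3/2}$. Hence $|u-v|\le s^{-1/2}$ at all sample points. Since $v$ is orthogonal to the unit function $u$, we have $\|u-v\|_{L^2_\omega}\ge1$. □

## References

[1] B. Adcock, J.M. Cardenas, N. Dexter, A unified framework for learning with nonlinear model classes from arbitrary linear samples, arXiv:2311.14886.

[2] B. Adcock, J.M. Cardenas, N. Dexter, S. Moraga, Towards optimal sampling for learning sparse approximations in high dimensions, in: High-Dimensional Optimization and Probability, Springer, 2022.

[3] J. Bourgain, An improved estimate in the restricted isometry problem, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

[4] S. Brugiapaglia, S. Dirksen, H.C. Jung, H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, Appl. Comput. Harmon. Anal. 53 (2021) 231–269.

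[5] E.J. Candès, Y. Plan, A probabilistic and RIPless theory of compressed sensing, IEEE Trans. Inf. Theory 57 (2011) 7235–7254.

[6] A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best $k$-term approximation, J. Am. Math. Soc. 22 (2009) 211–231.

[7] A. Cohen, G. Migliorati, Optimal weighted least-squares methods, SMAI J. Comput. Math. 3 (2017) 181–203.

[8] F. Dai, J. Ran, V.N. Temlyakov, Basis selection, universal sampling discretization, and sampling recovery, arXiv:2611.10402.

[9] M. Eigel, R. Schneider, P. Trunschke, Convergence bounds for empirical nonlinear least-squares, ESAIM Math. Model. Numer. Anal. 56 (2022) 79–104.

[10] J. Hampton, A. Doostan, Compressive sampling of polynomial chaos expansions: convergence analysis and sampling strategies, J. Comput. Phys. 280 (2015) 363–386.

[11] I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, in: Proc. SODA, 2016.

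[12] G. Lecué, S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017) 881–904.

[13] V. Nakos, Z. Song, Z. Wang, (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless, in: Proc. FOCS, 2019.

[14] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Commun. Pure Appl. Math. 61 (2008) 1025–1045.

[15] Y. Shin, K. Wu, D. Xiu, Sequential function approximation with noisy data, J. Comput. Phys. 371 (2018) 363–381.

[16] Y. Shin, D. Xiu, A randomized algorithm for multivariate function approximation, SIAM J. Sci. Comput. 39 (2017) A983–A1002.

[17] N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, Ann. Probab. 41 (2013) 3081–3111.
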